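# Tolerance limits for the clustering error formula of physical network systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a connected linear mass-damper network is clustered along an almost equitable partition, the $\mathcal H_2$ error from vertex forces to the dissipation output is given by a formula in the masses alone. We determine how far the hypothesis of this formula can be weakened. Suppose that the effective weights agree only up to a relative tolerance $\delta\le 1/2$. With at most $k$ cells, the worst relative deviation from the formula has exact order $\min\{1,k\delta\}$. With no restriction on cells or masses, no tolerance is admissible: the formula can predict zero error while the reduced model is worse than the zero system. Restricting the masses gives bounds that do not depend on the size of the network. Up to a factor $\ln^2(1/\delta)$, the worst deviation has order $\delta^{1/2}$ when the mass ratio is at most a fixed $\beta>1$, and order $\delta^{3/4}$ when all masses are equal. For second-order systems, no tolerance is admissible even with three equal masses.

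## I. Introduction

This work starts from two papers on clustering. Monshizadeh, Trentelman and Camlibel [1] computed the $\mathcal H_2$ error of clustering a consensus network along an *almost equitable partition*. Monshizadeh and van der Schaft [2] added masses at the vertices, redefined almost equitability through *effective weights*, and showed that the squared error is a number $\Xi$ in which the edge weights do not appear. They asked what can be said about partitions that are not almost equitable.

Almost equitability is a system of exact equations, which physical parameters satisfy only approximately. Our contribution is to find how much of the formula survives when the equations hold up to a relative tolerance $\delta\in(0,1/2]$. Let $G$ and $\hat G$ be the full and reduced transfer matrices, and put

$$\Delta:=\frac{\big|\,\|G-\hat G\|_2-\sqrt\Xi\,\big|}{\|G\|_2}.$$

The supremum of $\Delta$ over connected mass-damper networks, with any number of vertices and any dampers, obeys the following bounds up to absolute constants.

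| Restriction | Lower bound | Upper bound |
|---|---|---|
| at most $k$ cells, $k\ge2$ | $\min\{1,k\delta\}$ | $\min\{1,k\delta\}$ |
| mass ratio at most $\beta$ | $\min\{1,\sqrt{(\beta-1)\delta}\}$ | $\sqrt{\beta\delta}\,\ln^2(1/\delta)$ |
| equal masses | $\delta^{3/4}$ | $\delta^{3/4}\ln^2(1/\delta)$ |

Vertex weights thus leave the exact theory intact but govern its robustness. Without any restriction, $\Delta$ can approach $\sqrt2$ for every $\delta>0$.

General partitions have been studied before. The closest work is that of Jongsma et al. [3]. For unit masses and a different output, they pass to a nearby network in which the partition is almost equitable and apply the triangle inequality. The error estimates in [4]–[6] are computed from the dynamics of the network at hand. For Markov chains, [7] treats approximate lumpability with an absolute tolerance, while [8], [9] bound the effect of entrywise perturbations on the stationary distribution. Our factor $k\delta$ resembles the bound of [8], with cells in place of states. Two features separate the present results from these: (1) the bounds on the $\mathcal H_2$ error are uniform in the dampers, as the formula itself is, and involve no spectral gap or Gramian; (2) examples show that the exponents cannot be improved.

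### A. Background on Laplacians and inequalities

Consider a graph on $n\ge2$ vertices with masses $m_i>0$ and edge weights $r_{ij}=r_{ji}\ge0$, connected through its edges of positive weight. Parallel edges add their weights. Write $M=\operatorname{diag}(m_i)$, $\sigma=\sum_i m_i$ and $L=DRD^T$, where $D$ is an incidence matrix and $R$ is the diagonal matrix of edge weights. Unit vectors are denoted by $\mathbf e_i$. Absolute values and inequalities of vectors are entrywise, and $\lesssim$, $\gtrsim$ hide absolute constants.

Put $\|x\|_M^2=x^TMx$ and $\mathcal D(w)=\int_0^\infty w^TLw\,dt$, so that $\mathcal D^{1/2}$ is a seminorm. A solution of $M\dot w+Lw=f$ satisfies the energy balance

$$\tfrac12\|w(T)\|_M^2+\int_0^Tw^TLw\,dt=\tfrac12\|w(0)\|_M^2+\int_0^Tf^Tw\,dt. \tag{1}$$

For $f=0$ this gives $\mathcal D(w)=\frac12\|w(0)-\bar w\mathbf 1\|_M^2$, where $\bar w$ is the mass-weighted mean.

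The matrix $e^{-tM^{-1}L}$ is entrywise nonnegative. For $s>0$, so are the inverses of $sM+L$ and of its principal submatrices. The *maximum principle* follows: if $x\ge0$ on a set of vertices and $(sM+L)x\ge0$ off that set, then $x\ge0$.

We use two classical inequalities. The first is Starr's maximal inequality [10]; see also [11, Theorem 3.4]. If $M\dot w=-Lw$ and $1<\gamma<\infty$, then

$$\sum_i m_i\sup_{t\ge0}|w_i(t)|^\gamma\le\Big(\frac{\gamma}{\gamma-1}\Big)^{\gamma}\sum_i m_i|w_i(0)|^\gamma. \tag{2}$$

The second is the weighted Hardy inequality [12, Chapter IX]. If $x_j>0$, $b_j\ge0$ and $\Gamma_j=\sum_{l\le j}x_l^2$, then

$$\sum_j\Big(\frac{x_j}{\Gamma_j}\sum_{l\le j}x_lb_l\Big)^2\le4\sum_jb_j^2. \tag{3}$$

## II. Clustering with a tolerance for first-order network systems

The velocities of a mass-damper network obey

$$M\dot v=-Lv+Eu,\qquad y=R^{1/2}D^Tv.$$

The columns of $E$ are the vectors $\mathbf e_i$, with $i$ ranging over a nonempty set $V_f$ of forced vertices. The dissipated power is $\|y\|^2$.

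Let $P$ be the characteristic matrix of a partition into cells $C_1,\dots,C_k$, and let $[i]$ be the index of the cell containing $i$. With $\hat M=P^TMP$ and $\hat L=P^TLP$, the reduced model of [2] is

$$\hat M\dot{\hat v}=-\hat L\hat v+P^TEu,\qquad \hat y=R^{1/2}D^TP\hat v.$$

Its output vanishes on edges inside a cell. Write $d_{iq}=\sum_{j\in C_q}r_{ij}$. The reduced network has masses $\hat m_p=\sum_{i\in C_p}m_i$ and edge weights $\hat r_{pq}=\sum_{i\in C_p}d_{iq}$ for $p\ne q$. The transfer matrices of the two models are $G$ and $\hat G$, and

$$\Xi:=\frac12\sum_{i\in V_f}\Big(\frac1{m_i}-\frac1{\hat m_{[i]}}\Big).$$

Vertex $i$ receives the total effective weight $d_{iq}/m_i$ from $C_q$. The mass-weighted mean of this quantity over $C_p$ is $\hat r_{pq}/\hat m_p$.

**Definition 1.** The partition has *tolerance* $\delta$ if, for all $p\neq q$ and $i\in C_p$,

$$\Big|\frac{d_{iq}}{m_i}-\frac{\hat r_{pq}}{\hat m_p}\Big|\le\delta\,\frac{\hat r_{pq}}{\hat m_p}.$$

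Tolerance $0$ is almost equitability, and the theorem of [2] says that $\Delta=0$ in that case. From now on $P$ has tolerance $\delta\in(0,1/2]$.

Let $\pi_p$ be the probability vector on $C_p$ proportional to the masses. These vectors are the columns of $\Pi:=MP\hat M^{-1}$. For $i\in C_p$ and $z\in\mathbb R^k$, define

$$\varepsilon_{iq}:=d_{iq}-\frac{m_i}{\hat m_p}\hat r_{pq},\qquad J_{pq}(z):=\hat r_{pq}(z_p-z_q),\qquad B:=LP-\Pi\hat L.$$

Then $P^TB=0$, and

$$(Bz)_i=\sum_{q\ne p}\varepsilon_{iq}(z_p-z_q),\qquad |Bz|\le\delta\sum_{(p,q)}|J_{pq}(z)|\,\pi_p. \tag{4}$$

The last sum runs over ordered pairs of distinct cells.

We first reduce the problem to an impulse spread over one cell $C_a$. Let $z$ and $v$ solve

$$\hat M\dot z=-\hat Lz,\quad z(0)=\mathbf e_a/\hat m_a,\qquad M\dot v=-Lv,\quad v(0)=Pz(0), \tag{5}$$

and put

$$\eta_a:=\mathcal D(v-Pz)^{1/2},\qquad h_a:=\tfrac12\big(1/\hat m_a-1/\sigma\big).$$

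By (1), $\mathcal D(v)=\mathcal D(Pz)=h_a$. Hence $\eta_a\le2\sqrt{h_a}$. Likewise,

$$\|\hat G\|_2^2=\sum_{i\in V_f}h_{[i]}\le\frac12\sum_{i\in V_f}\Big(\frac1{m_i}-\frac1\sigma\Big)=\|G\|_2^2.$$

An impulse at $i\in C_a$ creates the velocity $\mathbf e_i/m_i$. Its difference from $Pz(0)$ has mean zero, and the free response to that difference dissipates $\frac12(1/m_i-1/\hat m_a)$. The triangle inequality therefore gives

$$\big|\,\|G-\hat G\|_2-\sqrt\Xi\,\big|^2\le\sum_{i\in V_f}\eta_{[i]}^2. \tag{6}$$

In particular $\Delta\le2$. It remains to estimate $\eta_a$, for which we have the error equation

$$\Big(M\frac d{dt}+L\Big)(v-Pz)=-Bz,\qquad (v-Pz)(0)=0. \tag{7}$$

### A. A bound in terms of the number of cells

For $s>0$, put

$$\hat Z=(s\hat M+\hat L)^{-1},\qquad Z_p(s)=\pi_p^T(sM+L)^{-1}\pi_p.$$

The maximum principle gives $0\le\hat Z_{ap}\le\hat Z_{pp}$. Let $\rho_{pq}=\hat r_{pq}(\mathbf e_p-\mathbf e_q)^T\hat L^+(\mathbf e_p-\mathbf e_q)$, where $\hat L^+$ is the pseudoinverse. Taking the trace of $\hat L\hat L^+$ gives Foster's identity

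$$\sum_{(p,q)}\rho_{pq}=2(k-1). \tag{8}$$

**Lemma 2.** *Let $\psi=\hat r_{pq}\hat Z(\mathbf e_p-\mathbf e_q)$. Then, for every $a$,*

$$\psi_a^2\,\hat Z_{pp}\le\rho_{pq}^2\hat Z_{aa},\qquad s\,\hat Z_{pp}\,\psi^T\hat M\psi\le\rho_{pq}^2.$$

**Proof.** The numbers $\alpha=\psi_p$ and $\alpha'=-\psi_q$ are nonnegative. Their sum is at most $\rho_{pq}$, because $s\hat M+\hat L\succeq\hat L$. The maximum principle, applied with the sets $\{q\}$ and $\{p\}$, gives

$$-\alpha'\,\hat Z_{aq}/\hat Z_{qq}\le\psi_a\le\alpha\,\hat Z_{ap}/\hat Z_{pp}. \tag{9}$$

If $\psi_a\ge0$, the first claim follows from $\hat Z_{ap}^2\le\hat Z_{aa}\hat Z_{pp}$. Otherwise $\psi_a^2\le\alpha'^2\hat Z_{aa}/\hat Z_{qq}$, and it suffices to show $\alpha'^2\hat Z_{pp}\le(\alpha+\alpha')^2\hat Z_{qq}$. With $c=\hat r_{pq}\hat Z_{pq}\ge0$, this reads $\alpha'^2(\alpha+c)\le(\alpha+\alpha')^2(\alpha'+c)$, which holds.

For the second claim, note that $s\mathbf 1^T\hat M\hat Z=\mathbf 1^T$. The positive and negative parts of $\psi$ thus have the same mass-weighted sum, and by (9) this sum is at most $\alpha/(s\hat Z_{pp})$. Since $-\alpha'\le\psi\le\alpha$, we get $\psi^T\hat M\psi\le(\alpha+\alpha')\alpha/(s\hat Z_{pp})$. ∎

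**Lemma 3.** *If $(k-1)\delta\le1/6$, then $Z_p(s)\le\frac98\hat Z_{pp}$ for all $p$ and all $s>0$.*

**Proof.** Fix $s$. Put $K=sM+L$ and $\kappa=\max_pZ_p(s)/\hat Z_{pp}$. For $x=\hat Z\mathbf e_a$ we have $\pi_a=KPx-Bx$. Since $P^TB=0$,

$$Z_a(s)=\hat Z_{aa}+(Bx)^TK^{-1}Bx.$$

The matrix $K^{-1}$ is positive definite and entrywise nonnegative, and $J_{pq}(x)$ is the entry $\psi_a$ of Lemma 2. By (4) and (8),

$$\big((Bx)^TK^{-1}Bx\big)^{1/2}\le\delta\sum_{(p,q)}|J_{pq}(x)|\sqrt{Z_p(s)}\le2(k-1)\delta\sqrt{\kappa\hat Z_{aa}}.$$

Maximizing over $a$ gives $\kappa\le1+\kappa/9$. ∎

We now pass to the time domain, assuming $(k-1)\delta\le1/6$. With $H(t)=e^{-tM^{-1}L}M^{-1}$, define for exponentially decaying $f$

$$Q(f)=\int_0^\infty\!\!\int_0^\infty f(t)^TH(|t-t'|)f(t')\,dt\,dt'.$$

If $M\dot w+Lw=f$ and $w(0)=0$, then (1) gives

$$Q(f)=2\int_0^\infty f^Tw\,dt=2\mathcal D(w)+\|w(\infty)\|_M^2.$$

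Thus $Q^{1/2}$ is a seminorm. Since $H\ge0$ entrywise, $|f|\le f'$ implies $Q(f)\le Q(f')$. By (4) and (7),

$$\sqrt2\,\eta_a\le\delta\sum_{(p,q)}Q\big(|J_{pq}(z)|\pi_p\big)^{1/2}. \tag{10}$$

Fix $(p,q)$. Let $\lambda_1\ge\dots\ge\lambda_{k-1}>0$ be the nonzero eigenvalues of $\hat M^{-1}\hat L$, with $\hat M$-orthonormal eigenvectors $\phi_j$. Put

$$b_j=|\phi_j^T\hat Mz(0)|,\qquad x_j=|J_{pq}(\phi_j)|/\lambda_j,\qquad \Gamma_j=\sum_{l\le j}x_l^2,$$

and discard the indices with $x_j=0$. Then $\sum_j b_j^2\le2h_a$ and

$$|J_{pq}(z(t))|\le\sum_jx_jb_j\lambda_je^{-\lambda_jt}.$$

The vector of Lemma 2 satisfies $\psi^T\hat M\psi=\sum_lx_l^2\lambda_l^2/(s+\lambda_l)^2$, which is at least $\Gamma_j/4$ at $s=\lambda_j$. Lemmas 2 and 3 therefore give

$$\lambda_jZ_p(\lambda_j)\le\frac{9\rho_{pq}^2}{2\Gamma_j}.$$

The decreasing function $Z_p$ is the Laplace transform of $\pi_p^TH\pi_p$. For $l\le j$ it follows that

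$$\begin{aligned}
\iint\lambda_le^{-\lambda_lt}\,\lambda_je^{-\lambda_jt'}\,\pi_p^TH(|t-t'|)\pi_p\,dt\,dt'
&=\frac{\lambda_l\lambda_j}{\lambda_l+\lambda_j}\big(Z_p(\lambda_l)+Z_p(\lambda_j)\big)\\
&\le2\lambda_jZ_p(\lambda_j).
\end{aligned}$$

Summing over $l$ and $j$, and using Cauchy–Schwarz and (3), we obtain

$$Q\big(|J_{pq}(z)|\pi_p\big)\le18\rho_{pq}^2\sum_jb_j\frac{x_j}{\Gamma_j}\sum_{l\le j}x_lb_l\le72\rho_{pq}^2h_a.$$

By (8) and (10), $\eta_a\le12(k-1)\delta\sqrt{h_a}$. When $(k-1)\delta>1/6$, the same inequality follows from $\eta_a\le2\sqrt{h_a}$. Together with (6), this proves our first result.

**Theorem 4.** *For every connected mass-damper network and every partition with $k$ cells and tolerance $\delta\in(0,1/2]$,*

$$\big|\,\|G-\hat G\|_2-\sqrt\Xi\,\big|\le12(k-1)\delta\,\|\hat G\|_2.$$

*In particular, $\Delta\le\min\{2,\,12(k-1)\delta\}$.*

Both $\Xi$ and $\|\hat G\|_2$ are explicit in the masses. The dampers therefore enter this two-sided estimate of the error only through $\delta$.

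### B. Bounds in terms of the masses

We now remove the dependence on $k$. Suppose that $\max_i m_i\le\beta\min_i m_i$. Scaling all masses does not change $\Delta$, so take $\min_i m_i=1$. Put $\Lambda=\ln(1/\delta)$. Since $\Delta\le2$, we may assume in this subsection that $\delta$ is below a suitable absolute constant.

The idea is that an impulse can give a significant velocity to only a limited amount of mass. The use of (2) for this purpose follows Norris, Peres and Zhai [13].

*Truncation.* Fix $\tau\in[\delta^{3/2},1/e]$. Let $v^*$ and $z^*$ be the entrywise suprema over time of the nonnegative solutions (5), and set

$$S=\{p:\ \pi_p^Tv^*>\tau\ \text{ or }\ z_p^*>\tau\}.$$

Apply (2) to both networks with $\gamma=1+1/\ln(1/\tau)$. In both cases the initial sum is $\hat m_a^{1-\gamma}\le1$. The inequalities of Jensen and Markov give

$$\sum_{p\in S}\hat m_p\le N:=\frac{2e^2(1+\ln(1/\tau))}{\tau}.$$

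Note that $N\lesssim\Lambda/\tau$ and $\ln N\lesssim\Lambda$.

If $a\notin S$, then $1/\hat m_a\le\tau$ and $\eta_a^2\le2\tau$, which suffices for the estimates below. So let $a\in S$. Let $w$ be the response of the reduced network from $w(0)=z(0)$ when the cells outside $S$ are held at rest. Then $w\ge0$, $\sum_p\hat m_pw_p\le1$, and

$$\hat M\dot w+\hat Lw=-g. \tag{11}$$

Here $g=0$ on $S$ and $g_q=\sum_{p\in S}\hat r_{pq}w_p\ge0$ off $S$. Summing (11) over the cells shows that $\int_0^\infty\mathbf 1^Tg\,dt\le1$.

The difference $z-w$ is driven by $g$, so (1) gives $\mathcal D(Pz-Pw)\le\int_0^\infty g^Tz\,dt\le\tau$. The difference $\xi=v-Pw$ satisfies

$$M\dot\xi+L\xi=\Pi g-Bw,\qquad\xi(0)=0,$$

and $0\le\xi^T\Pi g\le\tau\mathbf 1^Tg$ by the definition of $S$. Define the finite number $X\ge0$ by

$$X^2=\sup_T\Big(\tfrac12\|\xi(T)\|_M^2+\int_0^T\xi^TL\xi\,dt\Big).$$

Another application of (1) yields

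$$\eta_a\le X+\sqrt\tau,\qquad X^2\le\tau+\int_0^\infty|\xi^TBw|\,dt. \tag{12}$$

We control the last integral through the forces $J_{pq}=J_{pq}(w)$.

**Lemma 5.** *The function $F(t)=\sum_p\hat m_p|\dot w_p(t)|$ satisfies $\int_0^\infty F\,dt\lesssim\ln^3N$.*

**Proof.** We work on $S$, with the norm $\|x\|_1=\sum_{p\in S}\hat m_p|x_p|$. Let $A$ be the principal submatrix of $\hat M^{-1}\hat L$ indexed by $S$, and let $b=w(0)$.

The vector $x(s)=s(s+A)^{-1}b$ is nonnegative and has norm at most $1$. Write it as $f(s)\chi(s)$, with $f$ scalar and $\chi_a=1$. The spectral theorem shows that $f$ is nondecreasing. Off $a$, the vector $\chi$ is obtained by applying the inverse of the principal submatrix of $s\hat M+\hat L$ on $S\setminus\{a\}$ to $(\hat r_{pa})_p$. Hence $\chi$ is entrywise nonincreasing in $s$, and $0\le\chi\le1$ by the maximum principle. With $\mu=\|\chi\|_1\in[1,N]$, we have $f\mu\le1$ and

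$$\|x'\|_1\le f'\mu-f\mu'\le(f\mu)'-2\mu'/\mu.$$

Since $x'(s)=A(s+A)^{-2}b$, integration and the substitution $s=1/t$ give

$$\int_0^\infty\|A(I+tA)^{-2}b\|_1\,dt\le1+2\ln N. \tag{13}$$

The induced $1$-norm of $e^{-\zeta A}$ is at most $1$ for $\zeta>0$. For $\operatorname{Re}\zeta\ge0$ it is at most $\sqrt N$, because $e^{-\zeta A}$ is a contraction for $\|\cdot\|_{\hat M}$ and $\|x\|_{\hat M}\le\|x\|_1\le\sqrt N\|x\|_{\hat M}$. The three-lines theorem in the variable $\ln\zeta$ bounds it by $N^{|\arg\zeta|/\pi}$.

Cauchy's estimates on the circle with centre $t$ and radius $t\sin(1/\ln N)$ now show that $(I+tA)^2e^{-tA}$ has induced norm $\lesssim\ln^2N$. Since

$$\dot w(t)=-(I+tA)^2e^{-tA}\,A(I+tA)^{-2}b,$$

the claim follows from (13). ∎

Let $U$ be a set $\{p:w_p>\theta\}$ with $\theta\ge0$, or $\{p:w_p\ge\theta\}$ with $\theta>0$. Then $U\subseteq S$, and $J_{pq}\geq0$ for $p\in U$, $q\notin U$. Summing (11) over $U$ gives

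$$\sum_{p\in U,\,q\notin U}|J_{pq}|\le F. \tag{14}$$

Taking $\theta=w_p$, and then $\theta=0$, we obtain

$$\sum_q|J_{pq}|\le2F\quad\text{for all }p,\qquad\sum_{p\notin S}\sum_q|J_{pq}|\le F. \tag{15}$$

Also, for any numbers $f_p\ge0$, Cauchy–Schwarz gives

$$\sum_pf_p\,\pi_p^T|\xi|\le\sqrt2\,X\Big(\sum_p\frac{f_p^2}{\hat m_p}\Big)^{1/2}. \tag{16}$$

*Bounded mass ratio.* Take $\tau=\delta\Lambda^4$ and $f_p=\sum_q|J_{pq}|$. As $|S|\le N$, (15) gives $\sum_pf_p^2/\hat m_p\le(4N+1)F^2$. By (4), (16) and Lemma 5,

$$\int_0^\infty|\xi^TBw|\,dt\lesssim\delta\sqrt N\Lambda^3X\lesssim\delta^{1/2}\Lambda^{3/2}X.$$

Then (12) yields

$$\eta_a\lesssim\delta^{1/2}\Lambda^2. \tag{17}$$

*Equal masses.* Now $\hat m_p=n_p:=|C_p|$, and an arithmetic constraint appears: two fractions with small denominators are either equal or far apart. To exploit it, write

$$\xi^TBw=\sum_{\{p,q\}}(w_p-w_q)\,\Theta_{pq}(\xi),\qquad\Theta_{pq}(\xi)=\sum_{i\in C_p}\varepsilon_{iq}\xi_i-\sum_{j\in C_q}\varepsilon_{jp}\xi_j, \tag{18}$$

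and put $\mathcal E_{pq}(\xi)=\sum_{i\in C_p,\,j\in C_q}r_{ij}(\xi_i-\xi_j)^2$.

**Lemma 6.** *Let all masses be $1$, let $n_p\ge n_q$, and drop the subscripts $pq$. For every vector $\xi$,*

$$|\Theta(\xi)|\le2\delta\sqrt{\hat r\,\mathcal E(\xi)}+4\delta\,\hat r\,\pi_p^T|\xi|. \tag{19}$$

*If in addition $n_p^2\delta\le1/2$, then*

$$|\Theta(\xi)|\le\sqrt{2n_p\delta\,\hat r\,\mathcal E(\xi)}. \tag{20}$$

**Proof.** The first sum in $\Theta$ is at most $\delta\hat r\,\pi_p^T|\xi|$ in absolute value. For the second, use $|\varepsilon_{jp}|\le2\delta d_{jp}$ and

$$\sum_jd_{jp}|\xi_j|\le\sum_{i,j}r_{ij}|\xi_i-\xi_j|+\sum_id_{iq}|\xi_i|\le\sqrt{\hat r\,\mathcal E(\xi)}+\tfrac32\hat r\,\pi_p^T|\xi|.$$

Here and below, $i\in C_p$ and $j\in C_q$. This proves (19).

For (20), first take the indicator $\mathbf 1_U$ of a set $U\subseteq C_p\cup C_q$. On each cell the defects $\varepsilon$ sum to zero, and their absolute values sum to at most $\delta\hat r$. Hence $|\Theta(\mathbf 1_U)|\le\delta\hat r$. Moreover,

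$$\Theta(\mathbf 1_U)=\sum_{i,j}r_{ij}\big(\mathbf 1_U(i)-\mathbf 1_U(j)\big)-\hat r\Big(\frac{|U\cap C_p|}{n_p}-\frac{|U\cap C_q|}{n_q}\Big),$$

and the first term is at most $\mathcal E(\mathbf 1_U)$ in absolute value.

If the two fractions are equal, then $|\Theta(\mathbf 1_U)|\le\mathcal E(\mathbf 1_U)$. Otherwise they differ by at least $1/(n_pn_q)\ge2\delta$, which forces $\mathcal E(\mathbf 1_U)\ge\delta\hat r$. In both cases,

$$\Theta(\mathbf 1_U)^2\le\delta\hat r\,\mathcal E(\mathbf 1_U).$$

On $C_p\cup C_q$, write $\xi$ as a constant plus $\sum_lt_l\mathbf 1_{U_l}$, with $t_l\ge0$ and fewer than $2n_p$ nested sets $U_l$. The functional $\Theta$ vanishes on constants, and nestedness gives $\mathcal E(\xi)\ge\sum_lt_l^2\mathcal E(\mathbf 1_{U_l})$. Cauchy–Schwarz now gives (20). ∎

Take $\tau=\delta^{3/2}\Lambda^4$. A cell has *class* $\nu\in\{1,2,4,\dots\}$ if $\nu\le n_p<2\nu$. The class is *small* if $8\nu^2\delta\le1$, and *large* otherwise. Assign each edge of the reduced graph to the larger of its two cells, breaking ties arbitrarily. An edge $\{p,q\}$ assigned to a cell of small class $\nu$ is *quiet* at time $t$ if

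$$\max\{w_p(t),w_q(t)\}\le\theta_\nu:=\delta^{1/2}\nu^{-3/2}\Lambda^3.$$

We apply (20) to the quiet edges and (19) to all others.

For the quiet edges, multiply (11) by the vector $\min(w,\theta)$, which vanishes off $S$, and integrate. The primitive of $\min(\cdot,\theta)$ that vanishes at zero takes a value in $[0,\theta x]$ at $x\ge0$. Therefore

$$\int_0^\infty\sum_{\{p,q\}:\ w_p,w_q\le\theta}\hat r_{pq}(w_p-w_q)^2\,dt\le\theta.$$

By (20) and Cauchy–Schwarz, the quiet edges contribute to $\int|\xi^TBw|\,dt$ at most

$$X\Big(\sum_\nu4\nu\delta\theta_\nu\Big)^{1/2}\lesssim\delta^{3/4}\Lambda^{3/2}X.$$

For the other edges, the first term of (19) contributes at most $2\delta X\mathcal D(Pw)^{1/2}\le2\delta X$. The second contributes at most $4\delta\int\sum_pf_p\pi_p^T|\xi|\,dt$, where $f_p$ is now the sum of $|J_{pq}|$ over the non-quiet edges assigned to $p$. Four groups cover the cells in the sum $\sum_pf_p^2/n_p$.

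1. Cells outside $S$ contribute at most $F^2$, by (15).
2. Cells of large class in $S$ satisfy $1/n_p\le8\delta n_p$. By (15), they contribute at most $32\delta NF^2$.
3. At most $1/(\nu\theta_\nu)$ cells of small class $\nu$ have $w_p>\theta_\nu$. They contribute at most $4F^2/(\nu^2\theta_\nu)$.
4. For the remaining cells of small class $\nu$, every assigned non-quiet edge crosses the boundary of $\{w>\theta_\nu\}$. By (14), they contribute at most $F^2/\nu$.

The sums over $\nu$ are geometric, so $\sum_pf_p^2/n_p\lesssim\delta^{-1/2}\Lambda^{-3}F^2$. By (16) and Lemma 5, this last contribution is also $\lesssim\delta^{3/4}\Lambda^{3/2}X$. Then (12) yields

$$\eta_a\lesssim\delta^{3/4}\Lambda^2. \tag{21}$$

It remains to divide by $\|G\|_2$. If $\sigma\ge2\beta$, which always holds for $\beta=1$, then $\|G\|_2^2\ge|V_f|/(4\beta)$, and (6) gives $\Delta\le2\sqrt\beta\max_a\eta_a$. If $\sigma<2\beta$, then $k<2\beta$, and Theorem 4 gives $\Delta\le\min\{2,24\beta\delta\}\lesssim\sqrt{\beta\delta}$. With (17) and (21), we have proved the following.

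**Theorem 7.** *There is an absolute constant $c_1$ such that, for every connected mass-damper network with mass ratio at most $\beta$ and every partition with tolerance $\delta\in(0,1/2]$,*

$$\Delta\le c_1\sqrt{\beta\delta}\,\ln^2(1/\delta).$$

*If all masses are equal, then*

$$\Delta\le c_1\,\delta^{3/4}\ln^2(1/\delta).$$

In particular, the formula of [1] for consensus networks is stable uniformly in the graph, the edge weights and the number of cells.

### C. Lower bounds

Consider a forced vertex $o$ and two rails of vertices $(x,+)$ and $(x,-)$, for $1\le x\le\ell$. Write $(0,\pm)=o$, and suppose that $m_o\le\ell$. The cells are $C_0=\{o\}$ and $C_x=\{(x,+),(x,-)\}$. Thus $\Xi=0$ and $\|G-\hat G\|_2=\eta_0$. We use two choices of parameters.

- The *tilted ladder* has $\ell\le1/\delta$. For $x\ge1$, vertex $(x,\pm)$ has mass $1\pm\delta x/2$. For $0\le x<\ell$, a damper of weight $1\pm\delta x/2$ joins $(x,\pm)$ to $(x+1,\pm)$.
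- The *braced ladder* has unit masses and unit dampers along the rails. For $0\le x<\ell$, an extra damper of weight $\delta$ joins $(x,+)$ to $(x+1,-)$.

In both cases the reduced graph is a path, with $\hat m_x=2$ for $x\ge1$ and a constant edge weight $\hat r\in[2,5/2]$. For $x\ge1$, the defect $\varepsilon$ of $(x,\pm)$ towards $C_{x-1}$ is $\mp\delta/2$. Towards $C_{x+1}$, if that cell exists, it is $0$ in the tilted ladder and $\pm\delta/2$ in the braced ladder. All rail masses are at least $1/2$, so both partitions have tolerance $\delta$.

These defects push the two rails in opposite directions along their whole length. To measure the effect, let $\phi_o=0$ and $\phi_{(x,\pm)}=\pm x$. For every nonincreasing sequence $\zeta$, (4) gives

$$\phi^TB\zeta\ge\delta\sum_{x=1}^\ell x(\zeta_{x-1}-\zeta_x). \tag{22}$$

Let $s=1/(4\ell^2)$, and let $\zeta=(s\hat M+\hat L)^{-1}\mathbf e_0\ge0$ be the Laplace transform of $z$ at $s$. Summing the rows with index at least $x\ge1$ gives

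$$\hat r(\zeta_{x-1}-\zeta_x)=2s\sum_{x'\ge x}\zeta_{x'}\in[0,1].$$

So $\zeta$ is nonincreasing, and its total drop is at most $\ell/2$. Its mass-weighted mean is $1/(s\sigma)\ge4\ell/3$, since $\sigma\le3\ell$. Hence $\zeta\ge5\ell/6$, and the same identity gives $\zeta_{x-1}-\zeta_x\ge(\ell-x+1)/(6\ell)$. By (22),

$$\phi^TB\zeta\ge\delta\ell^2/36.$$

Let $\omega$ be the Laplace transform of $v-Pz$ at $s$. By (7), $(sM+L)\omega=-B\zeta$, and so $\omega$ has mean zero. Cauchy–Schwarz in time gives $\omega^TL\omega\le\eta_0^2/(2s)$.

Each vertex is joined to $o$ by at most $\ell$ dampers of weight at least $1/2$. Every vector $f$ with mean $\bar f$ therefore satisfies

$$\|f-\bar f\mathbf 1\|_M^2\le\|f-f_o\mathbf 1\|_M^2\le4\ell^2f^TLf.$$

Applying this to $\phi$ and $\omega$, we get

$$\frac{\delta\ell^2}{36}\le|\phi^T(sM+L)\omega|\le2\sqrt{\phi^TL\phi}\,\sqrt{\omega^TL\omega}\le2\sqrt2\,\ell\,\eta_0\sqrt{\phi^TL\phi}.$$

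As $\|G\|_2^2\le1/(2m_o)$, we conclude that

$$\Delta\ge\frac{\delta\ell}{72}\sqrt{\frac{m_o}{\phi^TL\phi}}. \tag{23}$$

In the braced ladder, take $\ell=\lfloor\delta^{-1/2}\rfloor$. Then

$$\phi^TL\phi=2\ell+\delta\sum_{x=0}^{\ell-1}(2x+1)^2\le4\ell,$$

and (23) gives $\Delta\gtrsim\delta^{3/4}$.

In the tilted ladder, $\phi^TL\phi=2\ell$, so $\Delta\gtrsim\delta\sqrt{m_o\ell}$. We use this in three ways.

1. Given $k\ge2$, take $m_o=\ell=\min\{k-1,\lfloor1/\delta\rfloor\}$. Then $\Delta\gtrsim\min\{1,k\delta\}$.
2. Given $\beta\ge3$, take $\ell=\lfloor1/\delta\rfloor$ and $m_o=\min\{\ell,\beta/2\}$. The mass ratio is at most $\beta$, and $\Delta\gtrsim\min\{1,\sqrt{\beta\delta}\}$.
3. Given $1+2\delta\le\beta<3$, take $m_o=1$ and $\ell=\lfloor(\beta-1)/(2\delta)\rfloor$. All masses are within $(\beta-1)/4$ of $1$, so their ratio is at most $\beta$. Here $\Delta\gtrsim\sqrt{(\beta-1)\delta}$.

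For $1\le\beta<1+2\delta$, the braced ladder already gives the last bound. This establishes the lower bounds announced in the introduction.

**Theorem 8.** *There is an absolute constant $c_2>0$ with the following property. Let $\delta\in(0,1/2]$, $k\ge2$ and $\beta\ge1$. Each statement below holds for some connected mass-damper network with one forced vertex and some partition with tolerance $\delta$ and $\Xi=0$.*

1. *There are at most $k$ cells, and $\Delta\ge c_2\min\{1,k\delta\}$.*
2. *The mass ratio is at most $\beta$, and $\Delta\ge c_2\min\{1,\sqrt{(\beta-1)\delta}\}$.*
3. *All masses are equal, and $\Delta\ge c_2\delta^{3/4}$.*

By Theorems 4 and 8, the worst deviation over all masses and dampers tends to zero exactly when $k\delta\to0$. The next result shows how badly the formula can fail when $k$ is unrestricted.

**Proposition 9.** *For every $\delta\in(0,1/2]$ there are connected mass-damper networks, and partitions with tolerance $\delta$ and $\Xi=0$, for which $\|G-\hat G\|_2/\|G\|_2$ is arbitrarily close to $\sqrt2$.*

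**Proof.** Join two unit masses $o$ and $o'$ by two rails, and force $o$. Each rail consists of dampers in series, indexed by $x=-\ell,\dots,\ell$, with weights

$$t_x^\pm=\big(1+(1+\delta)^{\pm x}\big)^{-1}.$$

Give the vertex between dampers $x$ and $x+1$ the mass $\mu t_x^\pm$. Keep $o$ and $o'$ as singletons and pair the corresponding rail vertices. Since $t_x^++t_x^-=1$ and consecutive weights differ by a factor of at most $1+\delta$, the partition has tolerance $\delta$.

The effective conductance between $o$ and $o'$ is some $c\le2(1+\delta)^{-\ell}$ in the full network, and $\hat c=1/(2\ell+1)$ in the reduced one. As $\mu\to0$, for every $s>0$,

$$\mathbf e_o^T(sM+L)^{-1}\mathbf e_o\to\frac1{2s}+\frac1{2(s+2c)}.$$

The left side is the Stieltjes transform of the spectral probability measure of $M^{-1}L$ at $o$. That measure therefore converges weakly to equal atoms at $0$ and $2c$. By (1), the fraction of $\|G\|_2^2$ dissipated after time $T$ tends to $e^{-4cT}$. For $\hat G$ the corresponding limit is $e^{-4\hat cT}$.

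Take $T=(c\hat c)^{-1/2}$, with $\ell$ large and then $\mu$ small. Almost all of the reduced impulse response lies before $T$, and almost all of the full one lies after $T$. The two responses have equal norms and are asymptotically orthogonal. ∎

The zero system has relative error $1$, so in these examples clustering is worse than discarding the model.

## III. Second-order network systems

Now add springs, with incidence matrix $D_s$, diagonal stiffness matrix $K$ and elongations $q$:

$$\dot q=D_s^Tv,\qquad M\dot v=-D_sKq-Lv+Eu,\qquad y=R^{1/2}D^Tv.$$

The reduced model again links the masses in each cell rigidly. In [2] the error formula is also stated for partitions that are almost equitable for both springs and dampers. Neither Theorem 4 nor Theorem 7 has a counterpart here.

Take three unit masses $o,1,2$, with $o$ forced and cells $\{o\}$ and $\{1,2\}$. Join $o$ to $1$ and to $2$ by springs of stiffness $1+\delta$ and $1-\delta$, each in parallel with a damper of weight $r$. The partition is almost equitable for the dampers, has tolerance $\delta$ for the springs, and has $\Xi=0$.

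After removal of the mean velocity, both systems are asymptotically stable for $r>0$. Indeed, vanishing dissipation forces equal velocities and then zero elongations. The energy balance gives $\|G\|_2^2=\|\hat G\|_2^2=1/3$.

At $r=0$ the full system has the two distinct positive squared frequencies $2\pm\sqrt{1+3\delta^2}$. The reduced system has the squared frequency $3$, which differs from both. For small $r$, the impulse responses therefore have the form

$$\sqrt r\sum_ja_je^{\lambda_jt},\qquad\sqrt r\sum_l\hat a_le^{\hat\lambda_lt},$$

with bounded coefficient vectors and with $|\bar\lambda_j+\hat\lambda_l|$ bounded away from zero. Integrating term by term shows that their inner product is $O(r)$. This proves the following.

**Proposition 10.** *For each fixed $\delta\in(0,1/2]$, this network of three equal masses and two cells satisfies $\Delta\to\sqrt2$ as $r\to0$.*

## IV. Conclusions and outlook

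For mass-damper networks, the error formula of [2] remains accurate, uniformly in the masses and dampers, when the tolerance is small compared with the reciprocal of the number of cells. This range cannot be enlarged. Bounds independent of the number of cells need a restriction such as a bounded mass ratio. The optimal exponent of the tolerance is then $1/2$ for any fixed ratio above one, and $3/4$ for equal masses. With springs, no bound uniform in the dampers tends to zero with the tolerance.

We have not determined whether a logarithmic factor is needed in Theorem 7. The transition between the two exponents, when $\beta-1$ and $\delta$ tend to zero together, also remains open.
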